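# Diophantine Approximation and the Corners of the High-SNR Capacity Region of Peak-Limited Two-User Optical Intensity Multiple Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-user optical intensity multiple access channel with peak constraints $A_1+A_2=1$ and no average constraint. Let $G(r)$ be the high-SNR limit of the sum rate that is lost when the rate of User 2 is capped at $r$ nats. We prove that $G(r)$ vanishes for some finite $r$ if and only if $A_2$ is rational. For Lebesgue-almost every $A_2$, we prove that $G(r)=\exp(-\Theta(r^2\log r))$ as $r\to\infty$. Both results come from bounding $G$ above and below in terms of the distance from $A_2$ to the peaks of the discrete components of the uniform distribution that have few mass points. For almost every $A_2$, we find the exact logarithmic asymptotics of this distance. The constant in the exponent of $G$ is determined only up to a fixed factor.

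## 1 Introduction

Optical wireless links usually carry information in the intensity of light. Their standard model has a nonnegative, peak-limited input and additive Gaussian noise [1]. When two transmitters share one photodetector, the model becomes a multiple access channel (MAC).

Bounds on the capacity region of this MAC were given in [2] and [3]. Under average constraints alone, Zhou and Zhang [3] showed that the region is asymptotically a pentagon at high signal-to-noise ratio (SNR). Under peak constraints, they located it within $0.09$ bits of a pentagon, and determined it when the peaks are equal. Li, Chen and Zhou [4] then removed the gap in the sum-capacity for all peaks. Their idea is to distribute the binary digits of a uniform random variable between the users according to the binary expansion of the normalized peak.

Unless that expansion terminates, each user receives infinitely many digits. Both inputs are then singular, and both rates grow without bound with the SNR. This suggests a question that we have not found in the literature:

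*Must each user carry an unbounded rate for the sum-capacity to be reached? If so, how much is lost when one user is limited to $r$ nats?*

The loss $G(r)$ describes the boundary of the high-SNR capacity region near a corner. This is the part of the region on which the sum-capacity gives no information. Our contributions, all for peak constraints alone, are the following.

1. *Discrete Components of the Uniform Distribution:* We consider decompositions of the uniform distribution on $[0,1]$ in which one summand takes at most $2^k$ values. The peak of this summand can equal any rational in $(0,1)$ once $k$ is large enough. For almost every real target in $(0,1)$, the smallest error in the peak is $k^{-(1/2+o(1))k^2}$ (Theorem 1).

2. *Corners of the High-SNR Capacity Region:* For all peaks, we bound $G(r)$ above and below in terms of this error (Theorem 2). The converse covers arbitrary inputs and time sharing. It follows that a finite rate suffices exactly when the peak ratio is rational. For almost every ratio, the rate needed to come within $\varepsilon$ of the high-SNR sum-capacity has order
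$$\sqrt{\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}}$$
(Theorem 3). Truncating the binary decomposition of [4] needs order $\log(1/\varepsilon)$. We also show that the outer pentagon of [3] is asymptotically tight only for equal peaks.

The exact decompositions of the uniform distribution were classified by Lewis [5]; see also [6]. They are given by mixed-radix digits. Our converse uses an approximate form of this classification, which we prove as an auxiliary lemma. A related approximation problem for dice is solved in [7].

Our construction uses series of Engel type. For almost every number, the classical greedy Engel series has error $e^{-(1/2+o(1))k^2}$ after $k$ terms [8]. We gain a factor $\log k$ in the exponent by looking several terms ahead. The tools are the second-moment method and a bookkeeping of long intervals modeled on the growth lemmas of hyperbolic dynamics [9].

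Section 2 defines the channel and the loss. Section 3 treats decompositions, and Section 4 applies them to the capacity region. Section 5 lists open questions. Two lemmas are proved in the appendices.

**Notation:** Logarithms are natural unless a base is shown. We write $\{x\}$ for the fractional part, $e(x)=e^{2\pi\sqrt{-1}\,x}$, and $|I|$ for the Lebesgue measure of a set $I$. Differential entropy is $\mathsf h(\cdot)$. For a random variable $W$ in $[0,1]$, we put $\mathsf D(W)=-\mathsf h(W)\in[0,\infty]$, which is its relative entropy with respect to the uniform distribution. Positive constants $c,C$ may change from line to line.

## 2 Channel Model

The output is
$$Y=X_1+X_2+Z,\qquad X_j\in[0,A_j],\qquad Z\sim\mathcal N(0,\sigma^2),$$
where the noise is independent of the inputs. The peaks are positive and normalized so that $A_1+A_2=1$.

The capacity region $\mathcal C_\sigma$ is the closure of the set of nonnegative pairs satisfying
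$$R_1\le \mathsf I(X_1;Y|X_2,T),\quad R_2\le \mathsf I(X_2;Y|X_1,T),\quad R_1+R_2\le \mathsf I(X_1,X_2;Y|T).\tag{1}$$
Here $T$ is a binary time-sharing variable, and the inputs are conditionally independent given $T$ (see [3, Lem. 1] and [10, Ch. 4]). By [4], the sum-capacity satisfies
$$\lim_{\sigma\to0}\big(\mathsf C_{\rm sum}+\mathsf h(Z)\big)=0.\tag{2}$$

For $r\ge0$, define
$$\mathsf C(r)=\max\{R_1+R_2:(R_1,R_2)\in\mathcal C_\sigma,\ R_2\le r\},\qquad G(r)=\lim_{\sigma\to0}\big(\mathsf C_{\rm sum}-\mathsf C(r)\big).$$
Proposition 2 shows that the limit exists. Whenever we let $r\to\infty$, the limit $\sigma\to0$ is taken first. The other corner of the region is obtained by exchanging the users.

## 3 Decomposition of Random Variables

### 3.1 Digit pairs and rational peaks

Let $U$ be uniform on $[0,1)$. Choose integer radices $n_1,\dots,n_J\ge2$, where $J\ge0$. Put $N_0=1$, $N_i=n_1\cdots n_i$, and $n_{J+1}=N_{J+1}=\infty$. Define
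$$F_i=\{N_iU\}/N_i\quad(0\le i\le J),\qquad F_{J+1}=0.$$
We call $F_{i-1}-F_i$ the $i$th *layer*. The layers are independent and add up to $U$. For $i\le J$, layer $i$ is uniform on $\{0,1/N_i,\dots,(n_i-1)/N_i\}$. The last layer is uniform on $[0,1/N_J)$.

Assign each layer to a user, and let $U_j$ be the sum of the layers of User $j$. We call $(U_1,U_2)$ a *digit pair*. If $U_2$ has peak $\beta$, meaning essential supremum $\beta$, then $U_1$ has peak $1-\beta$.

For real $M\ge1$, let $\mathcal B_M$ be the set of these $\beta$ over all digit pairs in which $U_2$ takes at most $M$ values. Merging consecutive layers of User 1 shows that $\mathcal B_M$ consists of the numbers
$$\beta=\sum_{i=1}^{s}\frac{m_i-1}{P_i},\qquad P_i=\prod_{l=1}^i a_lm_l,\tag{3}$$
with integers $s\ge0$, $a_l\ge1$, $m_l\ge2$ and $m_1\cdots m_s\le M$. Adding a new first layer gives
$$\beta\in\mathcal B_M\quad\Longrightarrow\quad \frac\beta n\in\mathcal B_M,\qquad 1-\frac{1-\beta}{n}\in\mathcal B_{nM}\tag{4}$$
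for every integer $n\ge1$. Our main quantity is
$$d_b(M)=\inf_{\beta\in\mathcal B_M}|b-\beta|.$$

**Proposition 1.** *Let $b\in(0,1)$. If $b$ is rational, then $b\in\mathcal B_M$ for some $M$. If $b$ is irrational, then $d_b(M)>0$ for every $M$.*

*Proof.* Every sequence in $\mathcal B_M$ has a subsequence along which $s$ and the $m_l$ are constant, and each $a_l$ is constant or tends to infinity. The limit is a possibly shorter sum of the form (3). Thus $\mathcal B_M$ is a compact set of rationals, which proves the second claim.

Let $\mathcal B=\bigcup_M\mathcal B_M$. Since $0\in\mathcal B$, (4) shows that $\mathcal B$ contains $1-1/n$ and $1/n=(1-1/n)/(n-1)$ for every $n\ge2$.

Write $b=p/q$, fix $q$, and use induction on $m=\min(p,q-p)$. Put $n=\lfloor q/m\rfloor\ge2$. If $m$ divides $q$, then $b$ is $1/n$ or $1-1/n$. Otherwise $0<q-nm<m$, so by induction both $nm/q$ and $1-nm/q$ lie in $\mathcal B$. By (4), so do $m/q$ and $1-m/q$. ∎

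### 3.2 Approximation of a typical peak

**Theorem 1.** *For Lebesgue-almost every $b\in(0,1)$,*
$$\lim_{k\to\infty}\frac{\log\big(1/d_b(2^k)\big)}{k^2\log k}=\frac12 .$$

The construction takes every $m_l=2$ in (3). Choosing one more $a_l=a$ changes the normalized remainder $y$ to $2ay-1$. We call this a *step*. In the coordinate $x=1/y$, the choice $a=\lceil x/2\rceil+j$ gives the map
$$f_j(x)=\frac{x}{2(j+u(x))},\qquad u(x)=\{-x/2\}.$$
The greedy choice is $j=0$. We instead make $t$ non-greedy steps, chosen so that the next greedy step is unusually good.

Fix an integer $t\ge2$. For a large integer $\ell$, put
$$\Lambda=2^\ell,\qquad B=\lfloor e^{\ell/\log\ell}\rfloor=\Lambda^{o(1)}.$$
For a word $w=(j_1,\dots,j_i)\in\{1,\dots,B\}^i$ with $0\le i\le t$, write
$$x_w=f_{j_i}\circ\cdots\circ f_{j_1}(x),\qquad u_w=u(x_w).$$
For words of length $t$, let
$$\alpha_w=\frac{\ell^{1-t}}{2\prod_{i=1}^t(2j_i+2)}.$$

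**Lemma 1.** *For fixed $t$ and $\ell\to\infty$, the following hold uniformly over intervals $I\subset[\Lambda,2\Lambda)$ with $|I|\ge\Lambda^{1/2}$.*

*(a) At most $|I|\Lambda^{t+o(1)}$ points of $I$ have $u_w=0$ for a word of length at most $t$, or $u_w=\alpha_w$ for a word of length $t$.*

*(b) If $x$ is uniform on $I$, then with probability $1-o(1)$ some word of length $t$ has $u_w\le\alpha_w$.*

The lemma is proved in Appendix A.

*Proof of Theorem 1.* **The upper limit.** Put $L=k\log^2k$ and $\tau_i=4^kL^i$. For large $k$, we have $1+\log\tau_i\le L$ whenever $i\le k$.

Consider all sums (3) with $i\le k$ terms, $m_1\cdots m_i\le2^k$, and $a_l\le\tau_l$ for all $l\le i$. Surround each by an interval of radius $2/(P_i\tau_{i+1})$. Observe that
$$\sum_{m_1\cdots m_i\le2^k}\frac1{m_1\cdots m_i}\le2^k\Big(\sum_{m\ge2}m^{-2}\Big)^i\le2^k.$$
The intervals therefore have total length at most
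$$\sum_{i=0}^k\frac{4L^i2^k}{\tau_{i+1}}\le4(k+1)2^{-k}.$$
By the Borel–Cantelli lemma, almost every $b$ avoids them for all large $k$.

Now let $\beta\in\mathcal B_{2^k}$, so that $s\le k$. Let $i\le s$ be maximal such that $a_l\le\tau_l$ for all $l\le i$. The terms of (3) after the $i$th add up to at most $1/(P_i\tau_{i+1})$. Hence
$$|b-\beta|\ge\frac1{P_i\tau_{i+1}}\ge2^{-k}\prod_{l=1}^{k+1}\tau_l^{-1}=\exp\Big(-\big(\tfrac12+o(1)\big)k^2\log k\Big).$$

**The lower limit: one round.** Say that $y$ has *level* $\ell$ if $2^{-\ell-1}<y\le2^{-\ell}$. Given $y$ of large level $\ell$, put $x=1/y$. Choose the lexicographically first word of length $t$ with $u_w\le\alpha_w$. If there is one, call the round a *success*. Otherwise take $w=(1,\dots,1)$. In both cases, the new remainder is
$$y^+=1/f_0(x_w)=2u_w/x_w .$$
We ignore the null set on which $y^+=0$.

A round consists of $t+1$ steps, each with $2a\ge\Lambda^{1-o(1)}$. A success gives $y^+\le\ell^{1-t}y$, and a failure gives $y^+\le2^{2t+1}y$. So the new level satisfies
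$$\ell^+\ge\ell-(2t+1)+(t-1)(\log_2\ell)\,\mathbf 1_{\rm success}.\tag{5}$$

Call an interval $\mathcal J$ inside level $\ell$ *long* if $|\mathcal J|\ge2^{-3\ell/2}$. Suppose $y$ is uniform on a long interval $\mathcal J$. Then $x$ ranges over an interval $I$ with $\Lambda^2|\mathcal J|\le|I|\le4\Lambda^2|\mathcal J|$, and its density is at most $4/|I|$. By Lemma 1(b), the success probability is at least $1-1/(2t)$ for large $\ell$.

The points in Lemma 1(a) cut $\mathcal J$ into at most $|\mathcal J|\Lambda^{t+2+o(1)}$ pieces. On each piece, the outcome of the round is constant, and $y\mapsto y^+$ is affine with slope at least $\Lambda^{t+1-o(1)}$. Subdivide the pieces according to the level of $y^+$. Conditionally on the resulting subpiece, $y^+$ is uniform on an interval inside one level.

One piece has at most one subpiece for each level, and by (5) these levels are at least $\ell-2t-1$. Its subpieces with non-long images therefore have total image length $O(\Lambda^{-3/2})$. The probability that the new interval is not long is thus at most
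$$\Lambda^{t+2+o(1)}\cdot\Lambda^{-3/2}\cdot\Lambda^{-t-1+o(1)}\le2^{-\ell/3}.\tag{6}$$

**The lower limit: iteration.** Take $y_0$ uniform on a whole level $\ell_0$, where $\ell_0$ is large in terms of $t$. Let $y_n$ be the remainder after $n$ rounds and $\ell_n$ its level. Conditionally on the subpieces visited so far, $y_n$ is uniform on an interval. Stop when this interval is not long or when $\ell_n<\ell_0/2+n$. Count all rounds after stopping as successes.

By the Azuma–Hoeffding inequality, the probability of fewer than $(1-1/t)n$ successes in the first $n$ rounds is at most $e^{-n/(2t^2)}$. Put $n_0=\ell_0/(4t+4)$. Using (6), with probability at least
$$1-\sum_{n>n_0}e^{-n/(2t^2)}-\sum_{n\ge0}2^{-(\ell_0/2+n)/3}>0,$$
both of the following hold:

- for every $n>n_0$, at least $(1-1/t)n$ of the first $n$ rounds are successes;
- no executed round produces an interval that is not long.

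On this event the process never stops. Indeed, at a first stopping time $n\le n_0$, (5) would give $\ell_n\ge\ell_0-(2t+1)n\ge\ell_0/2+n$. At a first stopping time $n>n_0$, it would give
$$\ell_n\ge\ell_0-(2t+1)n+\tfrac n2\log_2(\ell_0/2)\ge\ell_0+n.$$

In particular, the $i$th successful round starts at level at least $i$. Applying (5) again, for large $n$,
$$\ell_n\ge(t-1)\log_2\big(\lceil(1-1/t)n\rceil!\big)-(2t+1)n\ge(t-2)\,n\log_2n.$$
After $k=(t+1)n$ steps, we have $y_0=\sum_{i\le k}1/P_i+y_n/P_k$. Hence $d_{y_0}(2^k)\le1/P_k$, where
$$\log_2P_k\ge t\sum_{i<n}\ell_i\ge\Big(\frac{t(t-2)}2-o(1)\Big)n^2\log_2n.$$

Let $\psi(b)$ be the lower limit of the ratio in the theorem. Since $d_b$ is nonincreasing, we have shown that
$$\psi(b)\ge\frac{t(t-2)}{2(t+1)^2}\tag{7}$$
on a set of positive measure. By (4) with $n=2$, we have $d_b(2M)\le d_{\{2b\}}(M)$, and so $\psi(b)\ge\psi(\{2b\})$. The doubling map is ergodic, so almost every orbit enters the set on which (7) holds. Thus (7) holds almost everywhere. Letting $t\to\infty$ completes the proof. ∎

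### 3.3 An auxiliary lemma on nearly uniform sums

To treat arbitrary inputs, we need the following approximate form of Lewis's classification [5]. Any positive exponent would give the order of decay in Theorem 3, and we have not optimized it.

**Lemma 2.** *Let $X_1\in[0,A_1]$ and $X_2\in[0,A_2]$ be independent. Suppose that the law of $X_1+X_2$ is within $\varepsilon>0$ of the uniform law on $[0,1]$ in total variation. Then a digit pair can be coupled with $(X_1,X_2)$ so that*
$$\mathbb E\big|(X_j-\mathbb EX_j)-(U_j-\mathbb EU_j)\big|\le C\varepsilon^{1/50},\qquad j=1,2,$$
*where $C$ is an absolute constant.*

The lemma is proved in Appendix B.

## 4 Capacity Results

### 4.1 A noiseless formula for the loss

**Proposition 2.** *For every $r\ge0$, the limit $G(r)$ exists and*
$$G(r)=\min\ \max\big\{\mathsf D(X_1+X_2|T),\ \mathsf D(X_1|T)-r\big\}.\tag{8}$$
*The minimum is over the triples $(T,X_1,X_2)$ allowed in (1), and it is attained.*

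*Proof.* The region $\mathcal C_\sigma$ is closed under decreasing a rate, so $\mathsf C(r)$ is the maximum of $R_1+\min(R_2,r)$ over it. On each pentagon (1), this function is maximized at the upper corner with the largest $R_1$. Therefore
$$\mathsf C(r)+\mathsf h(Z)=\sup\ \min\big\{\mathsf h(X_1+X_2+Z|T),\ \mathsf h(X_1+Z|T)+r\big\}.$$
Adding independent noise does not decrease entropy. So this supremum is at least the one obtained by deleting $Z$.

For the reverse bound, take near-maximizers along a sequence $\sigma\to0$. Pass to a subsequence on which the law of $T$ and the conditional input laws converge weakly. Differential entropy is upper semicontinuous under weak convergence with convergent second moments, because relative entropy with respect to a Gaussian law is lower semicontinuous. All the entropies here are uniformly bounded above. A value of $T$ whose probability tends to zero thus contributes at most zero to the upper limit.

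The upper limit is therefore at most the noiseless value of the limiting triple. Together with (2), this proves (8) and shows that the minimum is attained. ∎

### 4.2 Bounds for arbitrary peaks

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every $A_2\in(0,1)$ and every $r\ge0$,*
$$c\,e^{-201r}\,d_{A_2}(e^{r+4})^{200}\ \le\ G(r)\ \le\ \frac{d_{A_2}(e^r)}{\min(A_1,A_2)}.$$

*Proof.* **Achievability.** Take a digit pair in which $U_2$ has peak $\beta$ and takes $M'\le e^r$ values. Then $U_1$ is uniform on a set of measure $1/M'$. Put
$$\rho=1+\frac{|\beta-A_2|}{\min(A_1,A_2)},\qquad X_j=U_j/\rho .$$
These inputs satisfy the peak constraints. They have $\mathsf D(X_1+X_2)=\log\rho$ and $\mathsf D(X_1)=\log M'+\log\rho$. By (8), $G(r)\le\log\rho\le\rho-1$. Minimizing over $\beta$ gives the upper bound.

**Converse without time sharing.** Put $M=e^{r+4}$. We claim that independent admissible inputs with $\mathsf D(X_1)\le r+2$ satisfy
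$$d_{A_2}(M)\le CM\,\mathsf D(X_1+X_2)^{1/200}.\tag{9}$$

Let $\varepsilon>0$ satisfy $\mathsf D(X_1+X_2)\le2\varepsilon^2$. By Pinsker's inequality and Lemma 2, there are a digit pair and translates $X_j'$ of $X_j$ such that
$$\mathbb E|X_j'-U_j|\le\delta^2,\qquad\delta=C\varepsilon^{1/100}.$$
It suffices to show that $d_{A_2}(M)\le3M\delta$. We may assume $\delta<1$.

We first compare the peaks. Let $\beta_j$ be the peak of $U_j$. Since $U_j\le U$ and $\beta_j-U_j\le1-U$, each of the events $U_j\le\delta$ and $U_j\ge\beta_j-\delta$ has probability at least $\delta$. An interval that contains $X_j'$ almost surely must therefore start at or below $2\delta$ and end at or above $\beta_j-2\delta$. Thus $\beta_j\le A_j+4\delta$ for both users. As $\beta_1+\beta_2=A_1+A_2$, we obtain
$$|A_2-\beta_2|\le4\delta.\tag{10}$$

We next count the values of $U_2$. Let $M_i$ be the product of the radices of User 2 among the first $i$ layers. If $M_{J+1}\le M$, then $\beta_2\in\mathcal B_M$ and (10) suffices. Otherwise, let $i$ be the first index with $M_i>M$. Giving layer $i$ and all later layers to User 1 shows that
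$$d_{A_2}(M)\le4\delta+1/N_{i-1}.\tag{11}$$

In the original pair, layer $i$ belongs to User 2. So $U_1$ lies in $N_{i-1}/M_{i-1}$ intervals of length $1/N_i$, whose total length is $1/M_i<1/M$. These intervals are points if $i=J+1$. Let $\mathcal F$ be their $\delta$-neighborhood. By Markov's inequality,
$$\Pr(X_1'\in\mathcal F)\ge1-\delta,\qquad\text{while}\qquad|\mathcal F|\le1/M+2N_{i-1}\delta.$$

Suppose that $N_{i-1}\delta\le1/(2M)$. Then $|\mathcal F|\le2/M$ and $\delta\le1/(2M)$. The data-processing inequality for relative entropy gives
$$\mathsf D(X_1)\ge\Big(1-\frac1{2M}\Big)\log\frac M2-\log2>\log M-2=r+2,$$
which is a contradiction. Hence $1/N_{i-1}<2M\delta$, and (11) proves (9).

**Time sharing.** We may assume $G(r)\le1$. A minimizer in (8) has $\mathsf D(X_1|T)\le r+1$ and $\mathsf D(X_1+X_2|T)\le G(r)$. By Markov's inequality, the values of $T$ at which $\mathsf D(X_1)\le r+2$ have total probability at least $1/(r+2)$. At one of them, $\mathsf D(X_1+X_2)\le(r+2)G(r)$. Applying (9) at this value and using $r+2\le2e^r$ gives the lower bound. ∎

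Proposition 1 and Theorem 2 answer the first question of the introduction.

**Corollary 1.** *$G(r)=0$ for some finite $r$ if and only if $A_2$ is rational.*

**Remark 1.** In the example $(A_1,A_2)=(0.3,0.7)$ of [4], binary splitting gives two singular inputs. However, $0.7=\frac23+\frac1{30}\in\mathcal B_6$. Take $X_2$ uniform on $\{0,\frac13,\frac23\}+\{0,\frac1{30}\}$ and $X_1$ uniform on $\{0,\frac1{15},\dots,\frac4{15}\}+[0,\frac1{30}]$. Their sum is uniform on $[0,1]$. So $G(\log6)=0$, and a six-point constellation for User 2 attains the high-SNR sum-capacity.

Up to vanishing terms, the outer bound of [3] is the pentagon
$$R_j\le\log A_j-\mathsf h(Z),\qquad R_1+R_2\le-\mathsf h(Z).$$
It is shown there to be asymptotically tight when $A_1=A_2$. There is no other such case.

**Corollary 2.** *$G(\log(1/A_1))=0$ if and only if $1/A_1$ is an integer. If $A_1\ne A_2$, then at least one corner of this pentagon stays a positive distance from $\mathcal C_\sigma$ as $\sigma\to0$.*

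*Proof.* If $1/A_1=n$ is an integer, then $A_2\in\mathcal B_n$ and Theorem 2 applies.

Conversely, suppose $G(\log(1/A_1))=0$. Every admissible input has $\mathsf D(X_1)\ge\log(1/A_1)$, with equality only for the uniform law on $[0,A_1]$. So (8) supplies independent inputs with $X_1$ uniform on $[0,A_1]$ and $X_1+X_2$ uniform on $[0,1]$. Since $\mathbb E\,e(X_1/A_1)=0$, we have $\int_0^1e(s/A_1)\,ds=0$. This forces $1/A_1$ to be an integer.

The corner with $R_2=\log(1/A_1)$ can be approached only if $G(\log(1/A_1))=0$, and the same argument applies to the other corner. Both $1/A_1$ and $1/A_2$ are integers only when $A_1=A_2=1/2$. ∎

### 4.3 Typical peaks

**Theorem 3.** *Let $\kappa=1/(2\log^22)$. For Lebesgue-almost every $A_2\in(0,1)$,*
$$\kappa\le\liminf_{r\to\infty}\frac{\log(1/G(r))}{r^2\log r}\le\limsup_{r\to\infty}\frac{\log(1/G(r))}{r^2\log r}\le200\,\kappa.$$
*For these $A_2$, as $\varepsilon\to0$,*
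$$\inf\{r:G(r)\le\varepsilon\}=\Theta\left(\sqrt{\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}}\right).$$

*Proof.* Theorem 1 and the monotonicity of $d_{A_2}$ give $\log(1/d_{A_2}(e^r))=(\kappa+o(1))r^2\log r$. Substituting this into Theorem 2 gives the first claim. The second follows by inversion, since $G$ is nonincreasing and, for irrational $A_2$, positive. ∎

**Remark 2.** For almost every $A_2$, the $k$th one in the binary expansion occurs at position $(2+o(1))k$. Truncating the decomposition of [4] and rescaling it as in Theorem 2 therefore loses $e^{-(2+o(1))r}$. Theorem 3 shows that this is far from optimal.

**Remark 3.** A digit pair must be divided by at least $1+|\beta-A_2|$ to meet the peak constraints. By Theorem 1, for almost every $A_2$ the constant $\kappa$ is therefore optimal among rescaled digit pairs in which User 2 has at most $e^r$ points. We have not proved that it is optimal among all inputs.

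## 5 Conclusion and Future Works

The high-SNR sum-capacity of the peak-limited two-user MAC depends only on $A_1+A_2$. The corners of its capacity region depend on the arithmetic of $A_1/A_2$. The boundary reaches the sum-capacity line at a finite rate for rational ratios, and never does so for irrational ones. For almost every ratio, the remaining gap at rate $r$ is $\exp(-\Theta(r^2\log r))$.

We conjecture that both limits in Theorem 3 equal $\kappa$. We also do not know whether $G$ decays faster than exponentially for every irrational ratio, or whether algebraic irrationals follow the typical law.

## Appendix A: Proof of Lemma 1

A dot denotes differentiation in $x$. Constants may depend on $t$, and all estimates are uniform in the words.

**Derivatives and break points.** Between consecutive even integers, $a=\lceil x/2\rceil+j$ is constant, and
$$\dot f_j=\frac{a}{2(j+u)^2},\qquad\frac{d}{dx}\log\dot f_j=\frac1{j+u}.$$
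For a word $w$ of length $i\le t$, call $x$ a *break point* if $u_v=0$ for a proper prefix $v$ of $w$. Away from break points, the chain rule gives
$$x_w=\Lambda^{1+o(1)},\qquad\dot x_w=\Lambda^{i+o(1)},\qquad\Big|\frac d{dx}\log\dot x_w\Big|\le\Lambda^{i-1+o(1)}.\tag{12}$$
On an interval without break points, $u_w$ takes any given value at most $1+\frac12\int\dot x_w\,dx$ times. By induction on $i$, the word $w$ has at most $|I|\Lambda^{i-1+o(1)}$ break points in $I$, and $u_w$ takes any given value at most $|I|\Lambda^{i+o(1)}$ times. There are $\Lambda^{o(1)}$ words, so (a) follows.

**Windows.** For two words $w,w'$ of length $i$, divide $I$ into equal *windows* of length between $\Lambda^{1/4-i}$ and $2\Lambda^{1/4-i}$. Call a window *smooth* if it contains no break point of either word. All but a fraction $\Lambda^{-3/4+o(1)}$ of the windows are smooth. By (12), on a smooth window:

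- $\log x_w$ and $\log\dot x_w$ vary by at most $\Lambda^{-3/4+o(1)}$;
- $x_w$ stays within $\Lambda^{-1/2+o(1)}$ of its tangent line at the midpoint;
- that tangent line increases by $\Lambda^{1/4+o(1)}$.

The *discrepancy* of a law on the unit interval or square is its largest deviation from Lebesgue measure on an interval or an axis-parallel rectangle. For $x$ uniform on a smooth window, the last two properties show that $u_w$ has discrepancy at most $\Lambda^{-1/5}$.

We prove the following statements for $1\le i\le t$. Each is asserted for some $c>0$, all large $\ell$, and all distinct words $w,w'$ of length $i$.

- $(\mathrm A_i)$ For $x$ uniform on $I$ and every real $z$,
$$\Pr\big(|\log(\dot x_w/\dot x_{w'})-z|\le\Lambda^{-1/10}\big)\le\Lambda^{-c}.$$
- $(\mathrm B_i)$ On all but a fraction $\Lambda^{-c}$ of the windows, $(u_w,u_{w'})$ has discrepancy at most $\Lambda^{-c}$.

**From $(\mathrm A_i)$ to $(\mathrm B_i)$.** Assume $c\le1/10$ and put $H=\lfloor\Lambda^{c/4}\rfloor$. Discard a smooth window if, at its midpoint, $\log(\dot x_w/\dot x_{w'})$ is within $\Lambda^{-1/9}$ of $\log(m/m')$ for some integers $1\le m,m'\le H$. Such a window lies entirely in one of the events in $(\mathrm A_i)$. The discarded fraction is therefore at most $H^2\Lambda^{-c}\le\Lambda^{-c/2}$.

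At the midpoint of any remaining smooth window, we have
$$|m\dot x_w+m'\dot x_{w'}|\ge\Lambda^{i-1/9-o(1)}$$
for all integers with $0<\max(|m|,|m'|)\le H$. Let $\hat\mu(m,m')$ be the average of $e(mu_w+m'u_{w'})$ over the window. Replacing $x_w$ and $x_{w'}$ by their tangent lines gives
$$|\hat\mu(m,m')|\le\Lambda^{1/9-1/4+o(1)}+H\Lambda^{-1/2+o(1)}\le\Lambda^{-1/8}.$$
The Erdős–Turán–Koksma inequality [11] bounds the discrepancy by
$$C\Bigg(\frac1H+\sum_{0<\max(|m|,|m'|)\le H}\frac{|\hat\mu(m,m')|}{\max(1,|m|)\max(1,|m'|)}\Bigg).$$
This is at most $\Lambda^{-c/5}$ for large $\ell$, which proves $(\mathrm B_i)$.

**Proof of $(\mathrm A_{i+1})$.** Let $0\le i<t$, and assume $(\mathrm B_i)$ if $i\ge1$. For distinct words $(w,j)$ and $(w',j')$ of length $i+1$,
$$\log\frac{\dot x_{(w,j)}}{\dot x_{(w',j')}}=\log\frac{x_w\dot x_w}{x_{w'}\dot x_{w'}}-2\log\frac{j+u_w}{j'+u_{w'}}+O(\Lambda^{-1+o(1)}).$$
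On a smooth window for $w,w'$, the first term on the right varies by at most $\Lambda^{-3/4+o(1)}$. The event in $(\mathrm A_{i+1})$ thus confines $\log\frac{j+u_w}{j'+u_{w'}}$ to an interval of length $2\Lambda^{-1/10}$.

If $w=w'$, then $j\ne j'$. The derivative of $u\mapsto\log\frac{j+u}{j'+u}$ has constant sign and modulus at least $(B+1)^{-2}$. So $u_w$ is confined to an interval of length $\Lambda^{-1/10+o(1)}$, and its discrepancy bound gives the claim. This case includes $i=0$.

If $w\ne w'$, then $(u_w,u_{w'})$ is confined to a convex subset of the square with area at most $\Lambda^{-1/10+o(1)}$. A law of discrepancy $\Delta$ gives a convex set probability at most its area plus $C\sqrt\Delta$. To see this, cover the set by one rectangle in each column of width about $\sqrt\Delta$. Now $(\mathrm B_i)$ gives the claim, and the induction is complete.

**Second moment.** For words of length $t$, let $E_w$ be the event $u_w\le\alpha_w$. Averaging the discrepancy bounds over windows gives
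$$\Pr(E_w)=\alpha_w+O(\Lambda^{-c}),\qquad\Pr(E_w\cap E_{w'})=\alpha_w\alpha_{w'}+O(\Lambda^{-c})\quad(w\ne w').$$
Moreover,
$$\lambda:=\sum_w\alpha_w\ge c\,\ell^{1-t}(\log B)^t\ge\frac{c\,\ell}{(\log\ell)^t}\longrightarrow\infty.$$
Since $B^{2t}\Lambda^{-c}\to0$, the number of events that occur has mean $\lambda+o(1)$ and variance at most $\lambda+o(1)$. Chebyshev's inequality proves (b). ∎

## Appendix B: Proof of Lemma 2

We assign each Fourier frequency to a user. We then show that, at low frequencies, this assignment is that of a digit pair. We may assume that $\varepsilon$ is small.

Put $S=X_1+X_2$, $Y_j=X_j-\mathbb EX_j$, and $K=\lfloor\varepsilon^{-2/5}\rfloor$. For $k\neq0$, the function $s-\frac12$ on $[0,1]$ has Fourier coefficient $c_k=\sqrt{-1}/(2\pi k)$.

**Step 1: recovering the summands from their sum.** For $k\ne0$, we have $|\mathbb Ee(kX_1)|\,|\mathbb Ee(kX_2)|\le2\varepsilon$. Choose an even coloring $\chi:\mathbb Z\setminus\{0\}\to\{1,2\}$ with $|\mathbb Ee(kX_{\chi(k)})|\le\sqrt{2\varepsilon}$. By independence,
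$$\mathbb E[Y_j^p\,e(-kS)]=O(K^{-5/4})\qquad\text{if }\chi(k)\ne j\text{ and }p\in\{1,2\}.\tag{13}$$
Also $\mathbb E[(Y_1+Y_2)e(-kS)]=c_k+O(\varepsilon)$. Hence $\mathbb E[Y_je(-kS)]=c_k+O(K^{-5/4})$ when $\chi(k)=j$.

Define
$$g_j(s)=\sum_{0<|k|\le K,\ \chi(k)=j}c_ke(ks),\qquad v_j=\int_0^1g_j^2.$$
The function $g_j$ is real and bounded by $C\log K$. Both $\mathbb E[Y_jg_j(S)]$ and $\mathbb E[g_j(S)^2]$ equal $v_j+O(1/K)$. Since $\operatorname{Var}S=\frac1{12}+O(\varepsilon)$ and $\sum_{k\ne0}|c_k|^2=\frac1{12}$, we get
$$\sum_{j=1}^2\mathbb E\big(Y_j-g_j(S)\big)^2=\operatorname{Var}S-v_1-v_2+O(1/K)=O(1/K).\tag{14}$$

By (13) with $p=2$, (14), and the Cauchy–Schwarz inequality,
$$\int_0^1g_j(s)^2e(-ks)\,ds=O(K^{-1/2})\qquad\text{if }\chi(k)\ne j.$$
For $1\le k\le K/2$, this integral equals $-V_\chi(k)/(4\pi^2)+O(1/K)$, where
$$V_\chi(k)=\sum_{\substack{m\ne0,k\\ \chi(m)=\chi(k-m)\ne\chi(k)}}\frac1{m(k-m)}.$$
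Call an even coloring *$\eta$-balanced* if $|V_\chi(k)|\le\eta$ for $1\le k\le1/\eta$. Our coloring is $\eta$-balanced with $\eta=CK^{-1/2}$.

**Step 2: finding one radix.** Let $\chi$ be any $\eta$-balanced coloring. Suppose that $n\ge2$ is the least positive integer with $\chi(n)\ne\chi(1)$. Let $R$ be the least positive nonmultiple of $n$ with color $\chi(n)$, and put $R=\infty$ if there is none. We claim that
$$R\ge\frac2{n\eta},\qquad\text{and}\qquad\chi'(k):=\chi(nk)\text{ is }n^5\eta\text{-balanced}.\tag{15}$$

For the first claim, suppose that $R$ is finite and put $k=R-n>0$. Then $\chi(k)=\chi(1)$. No term with $0<m<k$ occurs in $V_\chi(k)$, since both $m$ and $k-m$ would be multiples of $n$. All remaining terms are negative, and those with $m=R$ and $m=-n$ occur. Hence $|V_\chi(k)|\ge2/(nR)$. Either $k>1/\eta$ or $2/(nR)\le\eta$, and each alternative gives the claim.

For the second claim, take $k=nk'$ with $1\le k'\le1/(n^5\eta)$. Then $k\le\min(R/2,1/\eta)$. The multiples of $n$ contribute $n^{-2}V_{\chi'}(k')$ to $V_\chi(k)$.

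If $n\nmid m$ and $\max(m,k-m)<R$, then $m$ and $k-m$ both have color $\chi(1)$. So either all these terms occur in $V_\chi(k)$ or none does. Partial fractions and a tail estimate give
$$\sum_{n\nmid m}\frac1{m(k-m)}=0,\qquad\sum_{\max(m,k-m)\ge R}\frac1{|m(k-m)|}\le\frac4{R-1}\le3n\eta.$$
In either case, the nonmultiples contribute at most $3n\eta$ in modulus. Therefore $|V_{\chi'}(k')|\le n^2(1+3n)\eta\le n^5\eta$, which proves (15).

**Step 3: building the digit pair.** Return to the coloring of Step 1, and put $Q=\eta^{-1/5}$ and $N_0=1$. Let $N_{i+1}$ be the least positive multiple of $N_i$ whose color differs from $\chi(N_i)$. Continue as long as this multiple exists and is at most $Q$. Call the last term $N_J$, and put $n_i=N_i/N_{i-1}$.

By (15), the coloring $k\mapsto\chi(N_ik)$ is $N_i^5\eta$-balanced. Let $1\le k\le Q$, and let $i$ be the largest index with $N_i\mid k$. We claim that $\chi(k)=\chi(N_i)$. For $i=J$, this is the stopping rule. For $i<J$, it follows from the first part of (15), because
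$$\frac{k}{N_i}\,n_{i+1}N_i^5\eta=kN_{i+1}N_i^3\eta\le1.$$

Form the digit pair with these radices, giving layer $i+1$ to User $\chi(N_i)$. In $L^2$,
$$F_i-\mathbb EF_i=\sum_{k\ne0,\ N_i\mid k}c_ke(kU).$$
Thus every Fourier coefficient of $U_j-\mathbb EU_j$, as a function of $U$, is $0$ or $c_k$. By the claim, it agrees with that of $g_j$ for $|k|\le Q$. Parseval's identity gives
$$\mathbb E\big(U_j-\mathbb EU_j-g_j(U)\big)^2=O(1/Q).$$

Finally, couple $U$ and $S$ so that they differ with probability at most $\varepsilon$. Combining the last estimate with (14),
$$\mathbb E|Y_j-(U_j-\mathbb EU_j)|\le C\big(K^{-1/2}+\varepsilon\log K+Q^{-1/2}\big)\le C\varepsilon^{1/50}.\qquad∎$$
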